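# Capacity of Group-equivariant Linear Readouts: How Many Objects can be Linearly Localized Under All Possible Views?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear readout that gives the same answer for every view of an object can use only the part of an equivariant representation that the group fixes. A convolutional layer with $n$ channels therefore stores about $2n$ binary labels. We ask how many objects can be stored when the answer must move with the object, as a position or an orientation does. For Gaussian features and $q$ labels permuted by a finite group in orbits of size comparable to $q$, we prove that such a layer has a sharp threshold at $n(q-1)/\delta_q$ objects, where $\delta_q\sim2\ln q$ is explicit. The threshold does not depend on the group, which may grow with the layer, and a single channel is allowed. More generally, every $N$-dimensional representation of a large group $G$, with $N\gg\ln^3|G|$ and character $o(N/\ln|G|)$ away from the identity, stores the poses of $(1+o(1))N/(2\ln|G|)$ objects. The character condition cannot be relaxed to $O(N/\ln|G|)$. One consequence is that a readout reporting both class and position stores far more objects than one reporting class alone.

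## 1 Introduction

An equivariant representation records both what an object is and how it has been transformed. Farrell, Bordelon, Trivedi and Pehlevan (2022) determined how much of the first kind of information a linear readout can use. They showed that the fraction of separable dichotomies of $P$ group orbits equals Cover's fraction for $P$ points in dimension $N_0$, the dimension of the subspace fixed by the group. In a group convolutional layer, $N_0$ is the number of channels, so all but a fraction $1/|G|$ of the dimensions contribute nothing.

The remaining dimensions are what distinguish an equivariant code from an invariant one, and it is natural to ask what they can store. To measure this, we let the group act on the labels too. The basic example is localization: one filter bank must produce, for each of $P$ images and each shift, a heat map that peaks at a marked point of the image. The answer is no longer given by Cover's theorem, because each object imposes $|G|-1$ dependent constraints generated by a single random vector.

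Our contributions are as follows.

- We find the sharp capacity for labels that transform under a finite group, uniformly over groups and over representations that satisfy a condition on characters (Theorem 1). The invariant capacity $2N_0$ is a special case.
- We show that the order of the character condition is optimal (Section 4.2).
- We apply the result to convolutional layers with $N$ units over a large group. They store $2N/|G|$ binary classes, $N/(2\ln|G|)$ poses, or $N/\ln|G|$ pairs of class and pose (Section 5).

### 1.1 Related works

One relevant line of work concerns invariant classification. Farrell et al. (2022) extend the theory of Cover (1965) and Gardner (1988) to orbits, while Chung et al. (2018) treat randomly oriented manifolds. Petersen and Sepliarskaia (2022) study VC dimensions of group convolutional networks, and Dirksen et al. (2026) bound the size of invariant networks that interpolate a dataset. In these works the label does not change with the view.

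A second line concerns winner-take-all readouts. Without a group, these are the Potts perceptrons analyzed with methods from statistical physics by Nadal and Rau (1991) and Gerl and Krey (1994). The prediction of the capacity in that case, including its $q/(2\ln q)$ growth, belongs to this literature. Gerl et al. (1992) analyzed clock neurons, which correspond to one particular representation of a cyclic group.

The closest rigorous result that we know is due to Barnfield et al. (2026), with the threshold also predicted by Giorlandino et al. (2026). It states that a $d\times d$ linear memory stores $P$ independent Gaussian key–target pairs up to $d^2=2P\ln P$. Our lower bound follows their strategy of a Hebbian rule followed by sparse repair. They repair using reserved coordinates, which an irreducible representation does not offer, so we use duality instead. Our competitors are also transforms of one vector, and Section 4.2 shows that this dependence can change the threshold.

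Our formula is the one that the kinematic theory of Amelunxen et al. (2014) would give if the attainable scores formed a uniformly random subspace, which here they do not. The matrix min–max theorem of Ghane et al. (2026) concerns a fixed number of outputs. Our main case has a growing number of outputs, possibly far more than $N$.

## 2 Problem formulation

Let $\pi$ be an orthogonal representation of a finite group $G$ on $\mathbb R^N$, with character $\chi(g)=\operatorname{Tr}\pi(g)$. The objects are the orbits of independent anchors $r^1,\dots,r^P\sim\mathcal N(0,I_N)$. Any invertible covariance that commutes with $\pi$ gives the same problem, since it can be absorbed into the readout.

Let $G$ act on a set $Y$ of $q\ge2$ labels, and let $\rho$ be the permutation representation on $\mathbb R^Y$. If $r^\mu$ has label $y^\mu$, then its view $\pi(g)r^\mu$ has label $gy^\mu$. A readout is a matrix $W\in\mathbb R^{Y\times N}$ with rows $w_y$. It **realizes** the labeling if

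$$w_{gy^\mu}^\top\pi(g)r^\mu>w_y^\top\pi(g)r^\mu\qquad\text{for all }\mu\in[P],\ g\in G,\ y\ne gy^\mu .$$

Three choices of $Y$ are of particular interest:

- **Class:** $Y=\{\pm1\}$ with the trivial action. This is the problem of Farrell et al.
- **Pose:** $Y=G$ with left multiplication.
- **Class and pose:** $Y=\{\pm1\}\times G$.

Let $f(P)$ be the expected fraction of the $q^P$ labelings that are realizable. Equivalently, it is the probability that independent uniform labels are realizable. It is nonincreasing in $P$.

We write $\langle\cdot\rangle$ for the average over $g\in G$, $|\cdot|$ for the Euclidean norm of a vector, and $\ell=\ln q$. Asymptotic statements refer to a sequence of triples $(G,\pi,Y)$, and random $o(\cdot)$ and $O(\cdot)$ terms are meant in probability. The standard inequalities (G1)–(G5) that we use are stated in Appendix A.1.

## 3 Capacity for Labels that Transform Under the Group

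### 3.1 Reduction to equivariant readouts

Give readouts the inner product $U\cdot W=q^{-1}\operatorname{Tr}UW^\top$, with norm $\|\cdot\|$. Let $\mathcal E$ be the space of **equivariant readouts**, those with $W\pi(g)=\rho(g)W$, or equivalently $w_{gy}=\pi(g)w_y$. The orthogonal projection onto $\mathcal E$ is

$$\mathcal S(W)=\langle\rho(g)^{-1}W\pi(g)\rangle .$$

The averaging argument of Farrell et al. extends directly.

**Lemma 1.** *A labeling is realizable if and only if there is $W\in\mathcal E$ such that each $Wr^\mu$ has a strict maximum at $y^\mu$. The rows of $W$ can be taken to sum to zero.*

*Proof.* If $W$ realizes the labeling, then $\rho(g)^{-1}W\pi(g)r^\mu$ has a strict maximum at $y^\mu$ for every $g$, and so does the average $\mathcal S(W)r^\mu$. The converse follows from equivariance. Subtracting the mean row from every row preserves equivariance and all score differences. ∎

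The role of $N_0$ is now played by the $q\times q$ matrix

$$\Lambda=\langle\chi(g)\rho(g)\rangle,\qquad\text{with}\quad M=\operatorname{Tr}\Lambda,\quad n=M/q .$$

Taking the trace of $\mathcal S$ shows that $M=\dim\mathcal E$.

Define $a^\mu_y=q\,\mathcal S(e_yr^{\mu\top})$, so that $(Wr^\mu)_y=W\cdot a_y^\mu$ for $W\in\mathcal E$. For an orbit $O\subseteq Y$, let $\Pi_O$ be the projection of $\mathcal E$ that sets the rows outside $O$ to zero.

**Lemma 2.** *For $y\in O$ and $W\in\mathcal E$, we have $|w_y|^2=(q/|O|)\|\Pi_OW\|^2$. The vector $a_y^\mu$ is centered Gaussian with covariance $(q/|O|)\Pi_O$, and $\mathbb E\,a_y^\mu\cdot a^\mu_{y'}=q\Lambda_{yy'}$.*

*Proof.* Rows in the same orbit have equal norms, which gives the first claim. The second follows because $W\cdot a^\mu_y$ has variance $|w_y|^2$. For the third, take expectations in

$$a_y^\mu\cdot a_{y'}^\mu=q\,\big\langle\rho(g^{-1})_{yy'}\;r^{\mu\top}\pi(g)r^\mu\big\rangle$$

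and use $\chi(g)=\chi(g^{-1})$. ∎

### 3.2 The threshold and its relationship with Cover's theorem

For independent standard normals $z_1,\dots,z_q$, put

$$\delta_q=\mathbb E\min_{t\in\mathbb R}\Big[(z_1-t)^2+\sum_{j=2}^q(z_j-t)_+^2\Big].$$

This is the mean squared distance from a Gaussian score vector to the cone on which a prescribed label wins. We have $\delta_2=1/2$, $\delta_3=5/6$ and $\delta_q\sim2\ln q$ (Appendix A.2).

**Theorem 1.** *Consider a sequence of triples $(G,\pi,Y)$ satisfying the following conditions.*

- *(H1) Every orbit in $Y$ has at least $q/\kappa$ points, for a constant $\kappa\ge1$.*
- *(H2) $\max_{y,y'}|\Lambda_{yy'}/n-\mathbf 1_{y=y'}|=o(1/\ln q)$.*
- *(H3) $M/\ln^3q\to\infty$.*

*Set*

$$P_c=\frac{n(q-1)}{\delta_q}.$$

*For every fixed $\varepsilon\in(0,1)$, we have $f(P)\to1$ if $P\le(1-\varepsilon)P_c$, and $f(P)\to0$ if $P\ge(1+\varepsilon)P_c$.*

**Remark:** For class labels, $\Lambda=N_0I$ for every $\pi$. The theorem then gives $P_c=2N_0$, the threshold of Cover's formula in dimension $N_0$.

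**Remark:** Condition (H1) is automatic if $q$ is bounded or the action is transitive. It cannot simply be dropped: for the trivial group and $N=1$, at most two labels can ever win.

For pose labels, $\Lambda_{yy'}=\chi(yy'^{-1})/|G|$ and $M=N$. Adding a binary class duplicates this block. This gives the following corollary.

**Corollary 1.** *Suppose that $|G|\to\infty$, $N/\ln^3|G|\to\infty$ and $\max_{g\ne e}|\chi(g)|=o(N/\ln|G|)$. Then the threshold is $(1+o(1))N/(2\ln|G|)$ for pose, and $(1+o(1))N/\ln|G|$ for class and pose.*

By passing to subsequences, it suffices to prove Theorem 1 when $q$ is constant and when $q\to\infty$. The first case is treated in Appendix A.3. In the second, $P_c\sim M/(2\ell)$, and the theorem follows from Propositions 1 and 2 below and the monotonicity of $f$.

For the rest of this section we assume (H1)–(H3), and $c,C$ denote positive constants depending only on $\kappa$. Lemma 2 gives

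$$|w_y|^2\le\kappa\|W\|^2,\qquad \operatorname{Cov}(a^\mu_y)\preceq\kappa I,\qquad \mathbb E\,a^\mu_y\cdot a^\mu_{y'}=M\big(\mathbf 1_{y=y'}+o(1/\ell)\big).\tag{1}$$

Let $S=\sum_\mu a^\mu_{y^\mu}$. When $P\to\infty$, each orbit $O$ receives $(1+o(1))P|O|/q$ of the labels. By (1) and (G1),

$$\|\Pi_OS\|^2=(1+o(1))PM|O|/q,\qquad\|S\|^2=(1+o(1))PM.\tag{2}$$

### 3.3 Below capacity

We first show that it is enough to fit most objects with a margin. Define

$$m_\mu(W)=(Wr^\mu)_{y^\mu}-\max_{y\ne y^\mu}(Wr^\mu)_y,\qquad\mathcal L(W)=\sum_\mu\big(1-m_\mu(W)\big)_+^2 .$$

**Lemma 3.** *There is $c_0=c_0(\kappa)>0$ with the following property. Let $s\in[1,P]$ be an integer with $s\ln(eqP/s)\le c_0M$. With probability tending to one, the existence of $W\in\mathcal E$ with $\mathcal L(W)\le s/2$ implies that the labeling is realizable.*

*Proof.* Condition on the labels. We claim that, with high probability,

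$$\Big|\frac1M\Big(\sum_\nu t_\nu a^\nu_{y^\nu}\Big)\cdot\Big(\sum_\mu t'_\mu(a^\mu_{y^\mu}-a^\mu_{\bar y^\mu})\Big)-t^\top t'\Big|\le\frac14|t||t'|\tag{3}$$

for all $s$-sparse $t,t'\in\mathbb R^P$ and all choices of $\bar y^\mu\ne y^\mu$.

For fixed unit vectors $t,t'$ and fixed $\bar y$, (1) and (G1) show that the left side exceeds $1/8$ with probability at most $4e^{-cM}$. Take a union bound over the two supports, the values of $\bar y$ on the second support, and $1/4$-nets of the two spheres. There are at most $\binom Ps^2q^s81^s\le(eqP/s)^{5s}$ cases. The norm of a bilinear form is at most twice its maximum on such nets, so (3) follows when $c_0$ is small.

Suppose that the labeling is not realizable. By Gordan's alternative, there is a nonzero $t\ge0$ with $\sum_\mu t_\mu b^\mu=0$, where $b^\mu$ is a convex combination of the vectors $a^\mu_{y^\mu}-a_y^\mu$ with $y\ne y^\mu$. By convexity, (3) remains true with $b^\mu$ in place of these differences.

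As in Candès et al. (2006), split $t$ into blocks $t^0,t^1,\dots$ of $s$ entries in decreasing order. Then $\sum_{j\ge1}|t^j|\le|t|_1/\sqrt s$. Pairing the identity $\sum t_\mu b^\mu=0$ with $\sum t^0_\nu a^\nu_{y^\nu}$ gives

$$0\ge\tfrac34|t^0|^2-\tfrac14|t^0|\,|t|_1/\sqrt s .$$

Hence $|t|\le\frac43|t|_1/\sqrt s$. Pairing the same identity with any $W\in\mathcal E$ gives

$$0\ge\sum_\mu t_\mu m_\mu(W)\ge|t|_1-|t|\sqrt{\mathcal L(W)} .$$

Therefore $\mathcal L(W)\ge9s/16>s/2$. ∎

**Proposition 1.** *If $q\to\infty$ and $P=\lfloor(1-\varepsilon)M/(2\ell)\rfloor$, then $f(P)\to1$.*

*Proof.* Fix $\eta\in(0,1/4)$ with $(1-4\eta)^2>1-\varepsilon/2$. The Hebbian readout $W=S/M$ has scores

$$(Wr^\mu)_y=M^{-1}a^\mu_{y^\mu}\cdot a^\mu_y+\zeta_y^\mu,\qquad\zeta^\mu_y=M^{-1}(S-a^\mu_{y^\mu})\cdot a^\mu_y .$$

By (1) and (G1), the first term is within $\eta$ of $\mathbf 1_{y=y^\mu}$ for all $\mu$ and $y$, except with probability $4Pq\,e^{-c\eta^2M}\to0$. On this event,

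$$(\eta-m_\mu(W))_+^2\le2(-\zeta^\mu_{y^\mu}-\eta)_+^2+2\sum_y(\zeta_y^\mu-1+4\eta)_+^2.\tag{4}$$

Given the other objects, each $\zeta^\mu_y$ is centered Gaussian. Let $A_\mu$ be the event that all these conditional variances are at most $\sigma^2=(1-\varepsilon/2)/(2\ell)$. By Lemma 2, (2), and the bound $\|a^\mu_{y^\mu}\|^2\le2M$ just obtained, the variances equal $(1+o(1))P/M$ uniformly. So all the $A_\mu$ hold with high probability.

A centered Gaussian $\zeta$ of variance at most $\sigma^2\le1$ satisfies $\mathbb E(\zeta-t)_+^2\le e^{-t^2/2\sigma^2}$ for $t\ge0$. The right side of (4), multiplied by $\mathbf 1_{A_\mu}$, therefore has mean at most

$$2q^{-\eta^2}+2q^{1-(1-4\eta)^2/(1-\varepsilon/2)} .$$

By Markov's inequality, $\mathcal L(W/\eta)\le Pq^{-\gamma}$ with high probability for some fixed $\gamma>0$. Apply Lemma 3 with $s=\lceil2Pq^{-\gamma}\rceil$, for which $s\ln(eqP/s)=O(Mq^{-\gamma}+\ell)=o(M)$. ∎

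### 3.4 Above capacity

Throughout this subsection, $q\to\infty$ and $P=\lceil(1+\varepsilon)M/(2\ell)\rceil$. In particular $M/2\le P\ell\le2M$.

A unit readout gives the correct labels a total score of at most $\|S\|\approx\sqrt{PM}$. If its $q$ scores were independent, the winning scores would total about $P\sqrt{2\ell}$, which is larger. But a readout may have strongly correlated scores, as a smooth heat map does, and then its maxima are much smaller. We will construct one small convex set of smooth readouts such that the distance to this set controls both totals with matching constants. The use of a separating hyperplane to split a vector into structured and pseudorandom parts follows Gowers (2010).

Write $\mathcal E=\mathcal E_0\oplus\mathcal E_1$, where rows are constant on each orbit in $\mathcal E_0$ and sum to zero on each orbit in $\mathcal E_1$. Each row of $\Lambda$ sums to $\langle\chi\rangle=N_0$, so (H2) gives $N_0=o(M/\ell)$. Hence

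$$\dim\mathcal E_0\le\kappa N_0=o(P).\tag{5}$$

Let $\mathcal T$ be the set of $q\times q$ matrices $T$ that commute with $\rho$ and satisfy $|T_{yy'}|\le\ell^{-2}$ and $\sum_y|T_{yy'}|\le1$. Define

$$\mathcal B=\operatorname{conv}\{TU:\ T\in\mathcal T,\ U\in\mathcal E_1,\ \|U\|\le1\}.$$

This is a compact symmetric subset of $\mathcal E_1$. We write $\omega(\mathcal D)=\mathbb E\sup_{W\in\mathcal D}W\cdot\Gamma$ for Gaussian width, where $\Gamma$ is standard Gaussian in $\mathcal E$.

**Lemma 4.** *$\omega(\mathcal B)=o(\sqrt P)$.*

*Proof.* Let $\gamma_y$ be the rows of $\Gamma$. For $T\in\mathcal T$ and $\|U\|\le1$,

$$(TU\cdot\Gamma)^2\le\|T^\top\Gamma\|^2=\frac1q\sum_{y'}\Big|\sum_yT_{yy'}\gamma_y\Big|^2\le\ell^{-2}\max_y|\gamma_y|^2+\max_{y\ne y'}|\gamma_y^\top\gamma_{y'}| .$$

By (1), $\gamma_y$ has covariance at most $\kappa I$, of rank at most $M$. Expanding in an orthonormal basis of $\mathcal E$ gives $\mathbb E\gamma_y^\top\gamma_{y'}=\mathbb E\,a_y^\mu\cdot a^\mu_{y'}$. By (G1), the largest deviation of these $q^2$ inner products from their means has expectation $O(\sqrt{M\ell})$. Thus

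$$\omega(\mathcal B)^2\le O(M/\ell^2)+o(M/\ell)+O(\sqrt{M\ell}),$$

which is $o(M/\ell)$ by (H3). ∎

Fix $\eta\in(0,1/8)$ and $K\ge2\kappa/\eta$, and let $\phi(W)$ be the distance from $W$ to $K\mathcal B$.

**Lemma 5.** *Let $q$ be large in terms of $\kappa,\eta,K$. For every $W\in\mathcal E_1$ with $\|W\|\le1$ and $\phi=\phi(W)\ge\eta/\sqrt\ell$, there is an orbit $O$ such that, for $r\sim\mathcal N(0,I_N)$,*

$$\Pr\Big(\max_{y\in O}w_y^\top r<(1-4\eta)\,\phi\sqrt{2\ell}\Big)\le2q^{-\eta^2K/(2\kappa)} .$$

*Proof.* **Step 1: a direction with few large correlations.** Let $W_*$ be the point of $K\mathcal B$ nearest to $W$. Set $V=(W-W_*)/\phi$ and $\psi=V\cdot W$. Since $W_*$ maximizes the inner product with $V$ over $K\mathcal B$,

$$\psi=\phi+K\max_{B\in\mathcal B}V\cdot B .$$

Thus $\psi\ge\phi$, and $V\cdot B\le\psi/K$ for all $B\in\mathcal B$.

For $U\in\mathcal E_1$ with $\|U\|\le1$, consider

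$$\mathcal R_U=\{(y,y'):|v_y^\top u_{y'}|>\kappa\psi/K\}.$$

This set is $G$-invariant, so each of its rows and columns has at most $\kappa|\mathcal R_U|/q$ elements. If $|\mathcal R_U|\ge q\ell^2$, then the matrix

$$T_{yy'}=\frac{q}{\kappa|\mathcal R_U|}\operatorname{sign}(v_y^\top u_{y'})\,\mathbf 1_{(y,y')\in\mathcal R_U}$$

lies in $\mathcal T$ and has $V\cdot TU>\psi/K$, a contradiction. So each row and column of $\mathcal R_U$ has at most $\kappa\ell^2$ elements.

**Step 2: a large set of labels.** Put $W'=W-\psi V\in\mathcal E_1$, so that $\|W\|^2-\|W'\|^2=\psi^2$. There is therefore an orbit $O$ on which the constant $\sigma^2=|w_y|^2-|w'_y|^2$ is at least $\psi^2$. Let $\varrho=2\kappa/K\le\eta$. Call distinct $y,y'\in O$ neighbors if

$$w_y^\top w_{y'}-w_y'^\top w'_{y'}>\varrho\sigma^2 .$$

The left side equals $\psi\,v_y^\top w_{y'}+\psi\,v_{y'}^\top w'_y$. Applying Step 1 to $U=W$ and $U=W'$ shows that each point has at most $2\kappa\ell^2$ neighbors.

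Keep each point of $O$ independently with probability $p=\ell^{-5}$. With high probability, at least $p|O|/2$ points are kept. Since $\sum_Ow'_y=0$, the sum of the kept $w'_y$ has mean square norm at most $\kappa p|O|$. The expected number of kept points with a kept neighbor is at most $2\kappa\ell^2p^2|O|$, and we delete these points. By Markov's inequality, some outcome is a set $Q\subseteq O$ with no two neighbors such that

$$|Q|\ge p|O|/3,\qquad\Big|\frac1{|Q|}\sum_{y\in Q}w'_y\Big|\le C\big((pq)^{-1/2}+\ell^{-3}\big)\le\ell^{-2}.$$

**Step 3: comparison.** For $y\in Q$, let

$$X_y=w_y'^\top r+\sigma\sqrt\varrho\,\zeta_0+\sigma\sqrt{1-\varrho}\,\zeta_y,$$

where the $\zeta$'s are fresh independent standard normals. The $X_y$ have the same variances as the $w_y^\top r$, and covariances at least as large. By Slepian's inequality (G4), it suffices to prove the bound for $\max_QX_y$.

Except with probability $e^{-\ell^2/2}+qe^{-\ell^2/2\kappa}$, the numbers $w_y'^\top r$ with $y\in Q$ have average at least $-1/\ell$ and maximum at most $\ell$. Then at least $|Q|/(\ell^2+2)=q^{1-o(1)}$ of them are at least $-2/\ell$. Among those labels, the largest $\zeta_y$ exceeds $(1-\eta)\sqrt{2\ell}$ except with probability at most $\exp(-q^\eta)$. Finally, $\sqrt\varrho\,\zeta_0\ge-\eta\sqrt{2\ell}$ except with probability at most $q^{-\eta^2/\varrho}$, a bound that dominates the previous ones for large $q$. Outside these events,

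$$\max_QX_y\ge(1-3\eta)\sigma\sqrt{2\ell}-2/\ell\ge(1-4\eta)\phi\sqrt{2\ell}.\qquad∎$$

**Proposition 2.** *If $q\to\infty$ and $P=\lceil(1+\varepsilon)M/(2\ell)\rceil$, then $f(P)\to0$.*

*Proof.* Define the deficit

$$\Delta(W)=\sum_\mu\max_y(Wr^\mu)_y-W\cdot S .$$

If the labeling is realizable, Lemma 1 gives a unit $W\in\mathcal E$ with rows summing to zero and $\Delta(W)=0$. Write $W=W^0+W^1$ with $W^i\in\mathcal E_i$. We treat two cases.

**Case 1: $\phi(W^1)\ge\eta/\sqrt\ell$.** Apply (G1) to the $(2q)^P\le e^{4M}$ vectors $\sum_\mu\pm a^\mu_{\bar y^\mu}$, each of covariance at most $\kappa PI$. With high probability all have norm at most $C\sqrt{PM}$. Consequently,

$$\sum_\mu\max_y|(Ur^\mu)_y|\le CP\sqrt\ell\,\|U\|\qquad\text{for all }U\in\mathcal E.\tag{6}$$

Let $\phi_j=(1+\eta)^j\eta/\sqrt\ell$ for $j\ge0$, and consider the shells

$$\mathcal W_j=\{U\in\mathcal E_1:\ \|U\|\le1,\ \phi_j\le\phi(U)\le\phi_{j+1}\}.$$

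Only $O(\ln\ell)$ shells are nonempty. For large $q$, Lemma 4 gives

$$\omega(\mathcal W_j)\le K\omega(\mathcal B)+\phi_{j+1}\sqrt M\le3\phi_j\sqrt M .$$

By (G2), $\mathcal W_j$ contains an $\eta\phi_j$-net of size at most $\exp(CM/\eta^2)$.

For a fixed net point, the probability that at least $\eta P$ objects fall in the exceptional event of Lemma 5 is at most

$$2^P\big(2q^{-\eta^2K/(2\kappa)}\big)^{\eta P}\le4^P\exp\big(-\eta^3KM/(4\kappa)\big).$$

Choose $K=K(\eta,\kappa)$ so large that the union bound over all nets tends to zero. Exceptional objects still have a nonnegative maximum on $O$, because their scores sum to zero there. Using (6) to pass from the nets to the shells, we obtain the following with high probability. Every $W$ in Case 1 has an orbit $O$ with

$$\sum_\mu\max_{y\in O}(W^1r^\mu)_y\ge(1-C\eta)\,P\,\phi(W^1)\sqrt{2\ell}.\tag{7}$$

On the other hand, (2), (G3) and Lemma 4 give

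$$W^1\cdot S\le\phi(W^1)\|S\|+K\max_{B\in\mathcal B}B\cdot S\le\frac{1+o(1)}{\sqrt{1+\varepsilon}}\,P\,\phi(W^1)\sqrt{2\ell}+o(P).\tag{8}$$

Including $W^0$ changes the left side of (7) by $W^0\cdot\sum_\mu a^\mu_{y_O}$, where $y_O$ is a fixed representative of $O$. It changes the left side of (8) by $W^0\cdot S$. These expressions involve at most $\kappa+1$ Gaussian vectors, whose projections onto $\mathcal E_0$ have norm $O(\sqrt{P\dim\mathcal E_0})=o(P)$ by (5).

Since $\phi(W^1)\sqrt\ell\ge\eta$, it follows that for $\eta$ small in terms of $\varepsilon$ and $\kappa$, with high probability $\Delta(W)>0$ throughout Case 1.

**Case 2: $\phi(W^1)<\eta/\sqrt\ell$.** Let $\mathcal D$ be the symmetric set of such unit readouts whose rows sum to zero. For large $q$,

$$\omega(\mathcal D)\le\sqrt{\dim\mathcal E_0}+K\omega(\mathcal B)+\eta\sqrt{M/\ell}\le2\eta\sqrt P .$$

Draw fresh independent uniform labels $\bar y^\mu$, and put $b^\mu=a^\mu_{\bar y^\mu}-a^\mu_{y^\mu}$. Then $\Delta(W)\ge\sum_\mu(W\cdot b^\mu)_+$.

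For $W\in\mathcal D$, the distance $|w_{\bar y^\mu}-w_{y^\mu}|$ has mean square $2$ and is at most $2\sqrt\kappa$. Its mean is therefore at least $1/\sqrt\kappa$, which gives $\mathbb E(W\cdot b^\mu)_+\ge1/(3\sqrt\kappa)$. By (G5), and (G3) applied conditionally on the labels,

$$\mathbb E\sup_{W\in\mathcal D}\Big|\sum_\mu\big[(W\cdot b^\mu)_+-\mathbb E(W\cdot b^\mu)_+\big]\Big|\le8\sqrt{\kappa P}\,\omega(\mathcal D)\le C\eta P .$$

By Markov's inequality, $\Delta$ vanishes somewhere on $\mathcal D$ with probability at most $C\eta$.

The two cases give $\limsup f(P)\le C\eta$, and $\eta$ can be taken arbitrarily small. ∎

## 4 Example Application: The cyclic group $Z_m$

### 4.1 The regular representation

Let $Z_m$ shift a single signal of length $m$. Here $N_0=1$, so an invariant readout realizes only two dichotomies, however many objects there are. The character vanishes away from the identity, so Corollary 1 applies. A single circular filter can place its peak at a prescribed point of each of $(1-o(1))m/(2\ln m)$ random signals, under every shift, and no filter does better to leading order.

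### 4.2 Rotation matrices and the character condition

**Proposition 3.** *Corollary 1 becomes false if $o(N/\ln|G|)$ is replaced by $O(N/\ln|G|)$.*

*Proof.* Append $j=\lceil m/\ln m\rceil$ planar rotation blocks to the regular representation. Identify these blocks with $\mathbb C^j$, on which $g$ acts by $\lambda^g$ for a primitive $m$th root of unity $\lambda$. Then $N\sim m$, and $|\chi(g)|\le2j=O(N/\ln m)$ for $g\ne e$.

If $P\le j$, the components $x^\mu\in\mathbb C^j$ of the anchors are almost surely linearly independent. For any labeling, choose a complex linear functional $u$ with $u(x^\mu)=\lambda^{y^\mu}$. The scores $\operatorname{Re}(\lambda^{-y}u(x))$ realize the labeling. Thus $f(j)=1$, although $j$ is asymptotically twice $N/(2\ln m)$. ∎

### 4.3 Direct sums of regular representations

Let $m=m_1m_2$ with $m_1,m_2\ge2$ fixed and coprime. Take $k\to\infty$ copies of the direct sum of the regular representations of $Z_{m_1}$ and $Z_{m_2}$. This is the grid-cell-like code of Farrell et al., and its class capacity $4k$ is the sum of the class capacities of its two modules.

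An equivariant readout gives the pose $(y_1,y_2)$ a score of the form $h_1(y_1)+h_2(y_2)$, with one term from each module. The sum has a strict maximum at the correct pose exactly when both terms do. Applying Theorem 1 to each module shows that the pose threshold is

$$k\min_{i=1,2}\frac{m_i-1}{\delta_{m_i}} .$$

Class capacity adds across modules, whereas pose capacity is that of the weaker module.

## 5 G-Equivariant Neural Networks

A group convolutional layer with $n$ channels carries $n$ copies of the regular representation. Its character is $n|G|\mathbf 1_{g=e}$, so $\Lambda=nI$ for every label set.

**Corollary 2.** *For such a layer with Gaussian features, under (H1), the threshold is $n(q-1)/\delta_q$ whenever $nq\to\infty$.*

The group and its action have disappeared from the answer. Three classes and three orientations, for example, both have capacity $12n/5$. For a layer with $N=n|G|$ units, we obtain the following leading-order capacities.

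| Readout reports | Labels | Capacity | Limit |
|---|---|---|---|
| Class | $2$ | $2N/\lvert G\rvert$ | $n\to\infty$ |
| Pose | $\lvert G\rvert$ | $N/(2\ln\lvert G\rvert)$ | $\lvert G\rvert\to\infty$, any $n$ |
| Class and pose | $2\lvert G\rvert$ | $N/\ln\lvert G\rvert$ | $\lvert G\rvert\to\infty$, any $n$ |

### 5.1 Global pooling

The last row asks more of the readout than the first, yet its capacity is larger by a factor of $|G|/(2\ln|G|)$. This is possible because discarding the winning pose is a nonlinear operation, namely global max pooling after the trained filters.

**Corollary 3.** *Under the hypotheses of Corollary 1, let $P\le(1-\varepsilon)N/\ln|G|$. The expected fraction of dichotomies realized by invariant classifiers of the form*

$$r\mapsto\operatorname{sign}\Big(\max_gw_+^\top\pi(g)r-\max_gw_-^\top\pi(g)r\Big)$$

*tends to one.*

*Proof.* Attach an independent uniform pose to each class label. By Corollary 1 and Lemma 1, the resulting labeling is realized with high probability by some $W\in\mathcal E$. Take $w_\pm=w_{(\pm1,e)}$. ∎

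### 5.2 Feature maps with fewer units than poses

Corollary 1 does not require a regular representation. Consider periodic translations, quarter turns and reflections acting on an $L\times L$ image. A nonidentity element fixes at most $2L$ pixels, so the pose capacity is $(1+o(1))L^2/(4\ln L)$.

For prime $L$, consider instead all invertible affine maps of $\mathbb F_L^2$. There are about $L^6$ poses and only $L^2$ weights. A nonidentity map fixes at most $L$ pixels, so the pose capacity is $(1+o(1))L^2/(12\ln L)$.

## 6 Discussion and Conclusion

The dimensions that an invariant readout cannot use all become available once the labels transform with the object. In the setting of Theorem 1, each object consumes $\delta_q$ of the approximately $n(q-1)$ effective parameters of an equivariant readout, whatever the group. Concentrating units in a few irreducible representations can break this rule. Proposition 3 shows that a fraction of order $1/\ln|G|$ of the units is enough to do so.

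Unlike the exact count of Farrell et al., our theorem is asymptotic and assumes Gaussian features instead of general position. We have not determined the width of the transition or treated the non-Gaussian features of trained networks. We also do not know the best exponent in (H3), and Corollary 3 is only a lower bound for max pooling.

## A Appendix

### A.1 Gaussian inequalities

These facts are standard; see Ledoux and Talagrand (1991) and Vershynin (2018). All Gaussian vectors below are centered.

**(G1) Bernstein's inequality, after polarization.** If $\xi,\xi'$ are jointly Gaussian, each with covariance at most $\sigma^2I$ and of rank at most $M$, then for $t>0$,

$$\Pr\big(|\xi\cdot\xi'-\mathbb E\,\xi\cdot\xi'|>t\sigma^2M\big)\le4e^{-cM\min(t,t^2)} .$$

**(G2) Sudakov's inequality.** A bounded set $\mathcal D$ contains a $t$-net of size at most $\exp(C\omega(\mathcal D)^2/t^2)$.

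**(G3) Covariance comparison.** If $\xi$ is Gaussian with covariance at most $\sigma^2I$, then $\mathbb E\sup_{\mathcal D}W\cdot\xi\le\sigma\,\omega(\mathcal D)$.

**(G4) Slepian's inequality.** Increasing the covariances of a Gaussian vector while keeping its variances fixed makes its maximum stochastically smaller.

**(G5) Symmetrization and contraction.** For independent symmetric random vectors $b^\mu$,

$$\mathbb E\sup_{\mathcal D}\Big|\sum_\mu\big[(W\cdot b^\mu)_+-\mathbb E(W\cdot b^\mu)_+\big]\Big|\le4\,\mathbb E\sup_{\mathcal D}\Big|W\cdot\sum_\mu b^\mu\Big| .$$

### A.2 The constant $\delta_q$

Modulo constant vectors, the winning cone is a half-line for $q=2$, which gives $\delta_2=1/2$. For $q=3$ it is a planar sector of $120^\circ$, which gives $\delta_3=2\cdot\frac16+1\cdot\frac12=\frac56$.

Taking $t=\sqrt{2\ell}$ in the definition gives $\delta_q\le2\ell+2$. For the lower bound, fix a small $\eta>0$ and put $u=(1-\eta)\sqrt{2\ell}$. With probability tending to one, $z_1\le\eta\sqrt{2\ell}$ and at least $\ell^2$ of the other $z_j$ exceed $u+1$. Then any $t\le u$ costs at least $\ell^2$, and any $t>u$ costs at least $2(1-2\eta)^2\ell$. Hence $\delta_q\sim2\ell$.

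### A.3 Proof of Theorem 1 for a fixed number of labels

**Reduction.** Discard the irreducible components of $\pi$ that do not occur in $\rho$. Every equivariant readout vanishes on them, and $\Lambda$ is unchanged. The group now acts through a subgroup of the permutations of $Y$, so along a subsequence we may take $G$ and $Y$ to be fixed. Each remaining component has dimension at most $q$ and contributes at least one to $M$, so $N\le q^2n$. The hypotheses give $n\to\infty$ and $\Lambda/n\to I$.

Put $d=q-1$, $\theta=\delta_q/d\le1$ and $P=\lfloor\alpha n\rfloor$, with $\alpha>0$ fixed and $\alpha\theta\ne1$. We must show that $f(P)\to1$ if $\alpha\theta<1$, and that $f(P)\to0$ if $\alpha\theta>1$. Constants may now depend on $q$ and $\alpha$. Matrix errors are measured in the Frobenius norm.

Let $H\subset\mathbb R^Y$ be the zero-sum subspace, with orthogonal projection $I_H$. Let $\mathcal K_y=\{h\in H:h_y=\max h\}$. For $z\in H$, let $z+D_y(z)$ be the nearest point of $\mathcal K_y$. The map $D_y$ is Lipschitz and satisfies

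$$z^\top D_y(z)=-|D_y(z)|^2,\qquad h^\top D_y(z)\ge0\quad\text{for }h\in\mathcal K_y .$$

Define

$$F_y(z)=\beta D_y(z)+\tau I_He_y,\qquad\beta=\min\{1,1/(\alpha\theta)\}.$$

Take $z$ standard Gaussian in $H$ and $y$ uniform and independent. Since $\mathbb E|D_y(z)|^2=\theta d$ and $\alpha\beta^2\theta<1$, we can choose $\tau>0$ so that $\alpha\,\mathbb E|F_y(z)|^2=d$. Symmetry under all permutations of $Y$ then gives

$$\alpha\,\mathbb E\,F_y(z)F_y(z)^\top=I_H,\qquad\mathbb E\,F_y(z)z^\top=-\beta\theta I_H.\tag{9}$$

**Revealing the data.** We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Let $R$ be the $N\times P$ matrix of anchors, and maintain a residual $R'$, initially equal to $R$.

- A *left query* is a unit vector $u$ orthogonal to earlier left queries. It reveals $\gamma=R'^\top u$ and subtracts $u\gamma^\top$ from $R'$.
- A *right query* is a unit vector $v$ orthogonal to earlier right queries. It reveals $\xi=R'v$ and subtracts $\xi v^\top$ from $R'$.

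At every stage,

$$R=A+B+R',\qquad A=\sum_iu_i\gamma_i^\top,\qquad B=\sum_j\xi_jv_j^\top .$$

We make a bounded number of queries, each determined by the labels and earlier answers. By induction, $R'$ is conditionally standard Gaussian among the matrices annihilated by all previous queries. Each answer is therefore conditionally standard Gaussian on a subspace of bounded codimension. Adding independent noise in the missing directions changes each answer by $O(1)$. It also makes the answers independent standard Gaussian vectors that are independent of the labels.

**The iteration.** Start with a deterministic $q\times P$ matrix $V_0$ satisfying $V_0V_0^\top=nI_H$. Fix an integer $J$. For $t=0,\dots,J$, do the following.

1. Make $q$ right queries so that the right queries so far span the rows of $V_t$. Set $W_{t+1}=n^{-1}\mathcal S(V_tB^\top)$.
2. Make $q$ left queries so that the left queries so far span the rows of $W_{t+1}$. Set $Z_{t+1}=W_{t+1}A$, and give $V_{t+1}$ the columns $F_{y^\mu}(Z_{t+1}^\mu)$.

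Later queries do not change $V_tB^\top$ or $W_{t+1}A$, so we may take $A$ and $B$ to have their final values. We claim that for $1\le t\le J+1$,

$$W_tW_t^\top=I_H+o(1),\qquad n^{-1}V_tV_t^\top=I_H+o(1),\qquad\|Z_t\|_F^2=(d+o(1))P,\tag{10}$$

and that for $1\le t\le J$,

$$W_{t+1}R=Z_{t+1}+V_t+o(\sqrt n),\tag{11}$$

$$n^{-1}\mathcal S(V_tR^\top)=W_{t+1}-\alpha\beta\theta\,W_t+o(1).\tag{12}$$

Suppose that the estimate for $V_t$ in (10) holds, as it does for $t=0$. Since $\xi_j^\top\pi(g)\xi_k=\chi(g)\mathbf 1_{j=k}+O(\sqrt n)$,

$$W_{t+1}B=n^{-1}\langle\rho(g)^{-1}V_tB^\top\pi(g)B\rangle=n^{-1}\Lambda V_t+O(1)=V_t+o(\sqrt n).$$

This proves (11). By equivariance, it also gives

$$W_{t+1}W_{t+1}^\top=n^{-1}\langle\rho(g)^{-1}W_{t+1}BV_t^\top\rho(g)\rangle=I_H+o(1).$$

Let $\mathsf U$ have the left queries as its columns, and let $\gamma^\mu$ collect the $\mu$th entries of their answers. With $X=W_{t+1}\mathsf U$, we have $Z_{t+1}^\mu=X\gamma^\mu$ and $XX^\top=I_H+o(1)$. By the uniform law of large numbers, the averages over $\mu$ of

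$$F_{y^\mu}(X\gamma^\mu)F_{y^\mu}(X\gamma^\mu)^\top,\qquad F_{y^\mu}(X\gamma^\mu)\gamma^{\mu\top},\qquad\gamma^\mu\gamma^{\mu\top}$$

converge to their Gaussian expectations, uniformly over bounded $X$. These expectations are continuous in $X$. By (9), they equal $I_H/\alpha$, $-\beta\theta X$ and $I$ when $XX^\top=I_H$.

This completes the induction for (10). It also gives $n^{-1}V_{t+1}A^\top=-\alpha\beta\theta W_{t+1}+o(1)$. Equation (12) follows from $V_tR^\top=V_tB^\top+V_tA^\top$.

**Below capacity.** If $\alpha\theta<1$, then $\beta=1$. For $\overline W=J^{-1}\sum_{t=1}^JW_{t+1}$, equation (11) gives

$$\overline WR=\frac1J\sum_{t=1}^J(Z_t+V_t)+\frac{Z_{J+1}-Z_1}J+o(\sqrt n).$$

The $\mu$th column of the first term lies in $\mathcal K_{y^\mu}+\tau I_He_{y^\mu}$, so it has margin at least $\tau$. The margin is a $\sqrt2$-Lipschitz function of the scores. By (10), with high probability,

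$$\mathcal L(\overline W/\tau)\le9dP/(\tau J)^2 .$$

For a sufficiently large fixed $J$, Lemma 3 applies with $s=\lceil18dP/(\tau J)^2\rceil$. Hence $f(P)\to1$.

**Above capacity.** If $\alpha\theta>1$, then $\alpha\beta\theta=1$ and (12) telescopes. For $\overline V=J^{-1}\sum_{t=1}^JV_t$, we get $\|\mathcal S(\overline VR^\top)\|_F\le3n\sqrt d/J$ with high probability.

Suppose that $W\in\mathcal E$ has range in $H$ and realizes the labeling. Then $Wr^\mu\in\mathcal K_{y^\mu}$, so

$$\frac{3n\sqrt d}J\|W\|_F\ge\operatorname{Tr}(\overline V^\top WR)\ge\tau\sum_\mu\max_y(Wr^\mu)_y\ge\frac\tau{2q}\sum_\mu|Wr^\mu| .$$

For large $J$ this contradicts the following Kashin-type bound, which holds with high probability for some fixed $c>0$:

$$\sum_\mu|Wr^\mu|\ge cn\|W\|_F\qquad\text{for all }W\in\mathcal E.\tag{13}$$

To prove (13), decompose $\mathbb R^Y$ orthogonally into real irreducible subspaces. It suffices to treat readouts with range in one such subspace $H'$, of dimension $k$. The symmetric matrix $WW^\top$ commutes with $\rho$, so it is scalar on $H'$. Normalize it to be the identity. The normalized readouts form a sphere in a space of dimension $\operatorname{Tr}(\Lambda|_{H'})=(1+o(1))nk$.

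For each such readout, $WR$ has $kP$ independent standard normal entries in an orthonormal basis of $H'$. Bounding the Gaussian density on the cross-polytope shows that their absolute values sum to at most $2\eta kP$ with probability at most $(5\eta)^{kP}$.

With high probability $\|R\|_{\mathrm{op}}\le C\sqrt n$, and then this sum is a $CP$-Lipschitz function of $W$. A net of size $(C/\eta)^{(1+o(1))nk}$ therefore approximates it to within $\eta kP$. Since $\alpha>1/\theta\ge1$, the union bound over the net tends to zero for a small fixed $\eta$. This proves (13), so $f(P)\to0$, and the proof of Theorem 1 is complete. ∎
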